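# The size of the adjustment term in the *m*-connecting factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The *m*-connecting factorization describes an acyclic directed mixed graph (ADMG) model by one equation and yields a consistent score in closed form. In general the equation contains an adjustment term, which was introduced to make a certain imset structural. One might hope that a better construction, or an argument that avoids structural imsets, would make this term small.

We determine how small it can be for every bi-directed graph. Up to a polynomial factor, the smallest adjustment that keeps the score consistent has weight equal to the number of minimal separators of the graph. The lower bound allows arbitrary real coefficients, and so covers scores justified by non-Shannon information inequalities. On explicit graphs with $p$ vertices, every consistent adjustment can need a Gaussian sample of size doubly exponential in $p$ before it reliably prefers the true graph to the complete graph, whereas BIC needs $O(p)$ observations. On the same graphs, every such score is NP-hard to evaluate.

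*Keywords:* ADMG models, imsets, information inequalities, scoring criteria, minimal separators

## 1 Introduction

ADMG models represent the conditional independences of systems with latent confounding (Richardson, 2003). Their likelihoods must usually be maximized numerically, which makes the Bayesian information criterion (BIC) expensive in a search over graphs. Andrews, Cooper, Richardson and Spirtes (2022) proposed replacing the maximized likelihood with a linear combination of marginal entropies. Its coefficients come from their *m*-connecting factorization,

$$\log f(x)=\sum_{M\in\mathcal M(\mathcal G)}\phi_M(x)-\sum_S e(S)\,\phi_S(x). \tag{1}$$

Here $\phi$ is the Möbius inverse of the log marginal densities, $\mathcal M(\mathcal G)$ is the family of parameterizing sets, and $e\ge0$ is an adjustment. The resulting score, $\mathrm{BIC}_{\mathrm{MF}}$, is consistent. It performs almost identically to BIC in their experiments, which have five variables and use no adjustment.

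They leave two routes to a smaller adjustment open. One is to cancel redundant terms in their inclusion–exclusion construction (their Appendix B.2). The other is to abandon structural imsets for a different proof strategy (their Appendix B.1). The second route deserves attention, because entropy satisfies infinitely many inequalities that no structural imset expresses (Zhang and Yeung, 1998; Matúš, 2007).

The closest other work is that of Hu and Evans (2022). They show that no adjustment is needed when heads have at most two vertices, and that a structural imset representing the bi-directed 5-cycle exactly must count some constraint more than once. They also construct an imset for every graph, which Hu and Evans (2024) use as a score. Lagrange and Isambert (2024) build a search procedure on the unadjusted sum. Jeong et al. (2024) show that the ordered local Markov property can list exponentially many statements. That result concerns one list of independences, and does not constrain scores whose coefficients have arbitrary signs.

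In this paper we bound what either route can achieve for the score. The obstruction already occurs in graphs whose edges are all bi-directed.

- For every such graph, the least possible weight of a consistent adjustment equals the number of minimal separators, up to a polynomial factor. This number can be exponential, and it is superpolynomial for almost all graphs.
- The weights govern the *logarithm* of the sample size required. For the adjustment of Andrews et al., the effect is already extreme on nine vertices.
- Changing the scale or the penalty cannot prevent an exponential loss of efficiency on binary data.
- No consistent adjustment gives a score that can be evaluated in polynomial time, unless P = NP.

For structural imsets, lower bounds can be obtained by counting independence statements. Our main tool replaces that count with a construction that turns any branching program into a probability distribution.

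Section 2 defines the scores. Section 3 determines the size of the adjustment. Section 4 gives the statistical and computational consequences, and Section 5 discusses their scope. The proofs are in the appendix.

## 2 Background

Throughout, $V$ is a set of $p$ variables, juxtaposition of sets denotes union, and $[\,\cdot\,]$ is the indicator of a statement. Logarithms are natural, and $n$ is the sample size.

### 2.1 Bi-directed Graphs

Let $\mathcal G$ be a bi-directed graph on $V$ with $r\ge1$ non-adjacent pairs. The *components* of $T\subseteq V$ are those of the induced subgraph $\mathcal G_T$. The parameterizing sets $\mathcal M(\mathcal G)$ are the non-empty connected sets. The constrained sets $\mathcal N(\mathcal G)$ are the disconnected sets, and $n_{\mathcal G}$ is their indicator.

A measure satisfies the global Markov property if and only if, for every $T$, the components of $T$ are mutually independent (Richardson, 2003; Drton and Richardson, 2008). We call such a measure *Markov*. A Gaussian measure is Markov exactly when non-adjacent variables are uncorrelated.

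**Definition** (*minimal separator*). The boundary $\partial C$ is the set of vertices outside $C$ with a neighbor in $C$. Two disjoint non-empty connected sets $C,C'$ form a *full pair* if $\partial C=\partial C'$. Their common boundary, which may be empty, is a *minimal separator*. We write $\operatorname{sep}(\mathcal G)$ for the number of minimal separators.

Equivalently, a minimal separator is inclusion-minimal among the sets separating some pair of vertices. There are always $O(1.6181^p)$ of them (Fomin and Villanger, 2012).

**Definition** (*prism*). For $k\ge2$, the prism $\mathcal G_k$ consists of two cliques $\{a_1,\dots,a_k\}$ and $\{b_1,\dots,b_k\}$, joined by the edges $a_j\leftrightarrow b_j$. A *transversal* contains exactly one of $a_j,b_j$ for every $j$.

Every set containing a pair $a_jb_j$ is connected. The $2^k-2$ transversals other than the two cliques are the maximal constrained sets, and their complements are the minimal separators. Here $p=2k$ and $r=k(k-1)$.

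### 2.2 Weights

Write $\phi_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log f_T$. Since $\log f=\sum_S\phi_S$, equation (1) says that $\sum_S w(S)\phi_S=0$ for $w=n_{\mathcal G}+e$.

We allow any real *weights* $w$ with $w(\varnothing)=0$, and define

$$u(T)=\sum_{S\supseteq T}(-1)^{|S\setminus T|}w(S),\qquad F_w(P)=\sum_Sw(S)\,\mathbb E_P\phi_S=-\sum_Tu(T)\,H_P(X_T).$$

Every linear combination of marginal entropies has this form. The *degree* of $w$ is

$$d(w)=\sum_{|S|=2}w(S).$$

**Definition** (*adjusted and structural weights*). The weights are *adjusted* if $w=0$ on $\mathcal M(\mathcal G)$ and $w\ge1$ on $\mathcal N(\mathcal G)$. They are *structural* if $u$ is a non-negative combination of elementary imsets $u_{\langle a,b\mid C\rangle}=\delta_{abC}+\delta_C-\delta_{aC}-\delta_{bC}$ whose independence statements hold in $\mathcal G$.

For structural weights, $F_w$ is a non-negative combination of conditional mutual informations, and $d(w)$ is the sum of the coefficients (see Studený, 2005). The weights $i_{\mathcal G}^{\le}$ of Andrews et al. are both adjusted and structural.

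### 2.3 Scores

A *family* is either the set of all non-singular Gaussian measures or the set of all positive multinomial measures on a fixed state space. Each variable has at least two states. Let $\hat P$ be the unrestricted maximum likelihood estimate, and let $|\Theta_{\mathcal G}|$ be the dimension of the model. Define

$$\mathrm{BIC}_w(\mathcal G)=\ell(\hat P)-nF_w(\hat P)-\tfrac12|\Theta_{\mathcal G}|\log n .$$

For $w=i_{\mathcal G}^\le$, this is $\mathrm{BIC}_{\mathrm{MF}}$ whenever $p\ge6$ and every initial segment of the order $\le$ is connected, since the dominating DAG of Andrews et al. is then complete. Every connected graph has such an order.

We say that $\mathcal G$ is *retained* if its score is at least the BIC of the complete graph. For Gaussian data this means

$$2nF_w(\hat P)\le r\log n. \tag{2}$$

**Definition** (*consistent weights*). The weights are *consistent* for a family if, for each $P$ in the family, the probability of retaining $\mathcal G$ tends to one when $P$ is Markov and to zero otherwise.

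Any consistent scoring criterion must get this one comparison right.

**Lemma 2.1.** *The weights are consistent for a family if and only if $F_w\ge0$ on that family, with equality exactly at the Markov measures.*

The individual weights have a direct interpretation. For $S\ne\varnothing$ and $0<\varepsilon<1$, let $Q_{S,\varepsilon}$ have density $2^{-p}(1+\varepsilon\prod_{v\in S}x_v)$ on $\{-1,1\}^V$. Its Kullback–Leibler divergence from the uniform measure is

$$\kappa(\varepsilon)=\tfrac{1+\varepsilon}2\log(1+\varepsilon)+\tfrac{1-\varepsilon}2\log(1-\varepsilon).$$

**Proposition 2.1.** *Let $w$ be consistent for the binary family. Then:*

1. *$F_w(Q_{S,\varepsilon})=w(S)\,\kappa(\varepsilon)$;*
2. *$w=0$ on $\mathcal M(\mathcal G)$ and $w>0$ on $\mathcal N(\mathcal G)$;*
3. *for every constrained $S$, the minimum of $D(Q_{S,\varepsilon}\|P)$ over Markov measures $P$ is $\kappa(\varepsilon)$.*

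Thus the likelihood treats all these violations alike, while the score multiplies the violation on $S$ by $w(S)$.

**Definition** (*distortion*). The distortion of such weights is

$$\Delta(w)=\max_{N\in\mathcal N(\mathcal G)}w(N)\Big/\min_{N\in\mathcal N(\mathcal G)}w(N).$$

## 3 The Size of the Adjustment

**Definition** (*separator weights*). Let $w^*(N)$ be the number of minimal separators $S$ such that $N$ avoids $S$ and meets at least two components of $V\setminus S$.

Our main theorem says that these weights are optimal up to a polynomial factor.

**Theorem 3.1.** *There is an absolute constant $c$ such that the following hold for every non-complete bi-directed graph $\mathcal G$.*

1. *If $w$ is consistent for every multinomial family, then*
$$d(w)\ \ge\ p^{-c}\operatorname{sep}(\mathcal G)\min_{N\in\mathcal N(\mathcal G)}w(N),\qquad \Delta(w)\ \ge\ p^{-c-2}\operatorname{sep}(\mathcal G).$$
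2. *The weights $w^*$ are adjusted and structural, and satisfy $w^*\le\operatorname{sep}(\mathcal G)$. They are consistent for the Gaussian family and every multinomial family.*

In particular, a class of bi-directed graphs admits polynomially bounded adjustments that are consistent for all these families if and only if its graphs have polynomially many minimal separators.

**Corollary 3.1.** *For a proportion $1-o(1)$ of the bi-directed graphs on $V$, all weights consistent for every multinomial family have distortion $p^{\Omega(\log p)}$.*

### 3.1 Nullity Functions

The lower bound comes from testing $F_w\ge0$ on distributions defined by linear equations. For a set function $g$, put $\Lambda(g)=\sum_Tu(T)g(T)$. By Möbius inversion,

$$\Lambda\big([S\subseteq T]\big)=w(S). \tag{3}$$

Expressions inside $\Lambda$ are read as functions of $T$.

**Definition** (*nullity function*). A *configuration* assigns a finite list of vectors to each vertex. Its nullity $\nu(T)$ is the number of vectors assigned to $T$ minus the dimension of their span. The configuration is *scalar* if each vertex has exactly one vector.

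**Lemma 3.1.** *In each of the following cases, $w$ vanishes on $\mathcal M(\mathcal G)$ and $\Lambda(\nu)\ge0$:*

1. *$w$ is consistent for every multinomial family, and $\nu$ is any nullity function over a finite field;*
2. *$w$ is consistent for the binary family, and $\nu$ is a scalar nullity function over $\mathbb F_2$;*
3. *$w$ is consistent for the Gaussian family, and $\nu$ is a scalar nullity function over $\mathbb R$.*

*In the third case, also $0\le w(S)\le d(w)$ for all $S$.*

We need one nullity function that detects exponentially many full pairs but takes only polynomially large values.

**Definition** (*branching program*). A branching program is a directed acyclic graph with two sinks, *accept* and *reject*. Every other node $x$ is a decision node, with a label $v(x)\in V$ and successors $x^0,x^1$. On input $T$, the computation begins at a fixed decision node. It moves from $x$ to $x^1$ if $v(x)\in T$, and to $x^0$ otherwise. The program computes the indicator of reaching *accept*.

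**Lemma 3.2.** *Suppose that $g$ is computed by a branching program with $m$ decision nodes, and that $g(\varnothing)=g(V)=0$. Then*

$$T\ \mapsto\ g(T)+m\binom{|T|}2$$

*is a nullity function over every field with more than $p$ elements.*

The proof combines three known devices: the threshold scheme of Shamir (1979), the representation of reachability by linear dependence (see Karchmer and Wigderson, 1993), and the replacement of negations by thresholds on inputs of a fixed size (Berkowitz, 1982). When the construction is summed over all input sizes, the unwanted terms add up to exactly $m\binom{|T|}2$.

Together the lemmas give $\Lambda(g)\ge-m\,d(w)$. We apply this to the function

$$g_{ab}(T)=[\,a,b\in T\text{ and their components in }T\text{ have different boundaries}\,].$$

It has a branching program of polynomial size. Moreover, $\Lambda(g_{ab})$ equals $w(ab)$ minus the total weight of the full pairs separating $a$ from $b$. Hence the degree must be large enough to offset all these weights at once.

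### 3.2 Examples

For prisms, consistency for a single family is enough, and the constants are explicit.

**Theorem 3.2.** *Let $\mathcal G=\mathcal G_k$, and let $W$ be the sum of $w$ over all transversals.*

1. *If $w$ is consistent for the Gaussian family, then $d(w)\ge W$. In particular, $d(w)\ge2^k-2$ if $w$ is also adjusted.*
2. *If $w$ is consistent for the binary family, then $d(w)\ge W/(3k^3)$. In particular, $\Delta(w)\ge(2^k-2)/(3k^5)$.*

The inclusion–exclusion weights, produced by Algorithm 3 of Andrews et al., can be far larger than these bounds require.

**Proposition 3.1.**

1. *For the cycle $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow p\leftrightarrow1$ with $p\ge6$ and the numerical order, $d(i_{\mathcal G}^\le)\ge(p-3)\,3^{\binom{p-3}2}$.*
2. *For the prism with the order $a_1,\dots,a_k,b_1,\dots,b_k$, we have $d(i_{\mathcal G}^\le)\ge2^{2^{k-2}}-1$.*

The cycle has only $p(p-3)/2$ minimal separators, so there the separator weights reduce the degree to a polynomial. On the prism they remove one of the two exponentials, and Theorem 3.2 shows that the other must remain.

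## 4 Consequences for the Scoring Criterion

### 4.1 Sample Size

For structural weights, the sample size at which a correct graph begins to be retained is governed by $\exp(d(w)/r)$.

**Theorem 4.1.** *Let $w\ne0$ be structural, and let $P$ be any Markov Gaussian measure. For $n\ge p+2$,*

$$\Pr(\mathcal G\text{ is retained})\le\sqrt{2r\log n/d(w)}.$$

*For $n\ge2p+4$, this probability is at least $1-2d(w)/(r\log n)$.*

On the 9-cycle, $r=27$ and Proposition 3.1 gives $d\ge6\cdot3^{15}$. So with the numerical order, $\mathrm{BIC}_{\mathrm{MF}}$ prefers the complete graph to the true graph with probability above $0.98$ at every sample size from $11$ to $10^{100}$.

On the prism with 40 vertices, no choice of consistent, adjusted, structural weights retains the true graph with probability $1/2$ at any sample size from $42$ to $10^{149}$.

The next theorem removes the structural assumption when correlations are weak.

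**Theorem 4.2.** *Let $w$ be consistent for the Gaussian family. Let $P$ be a Markov Gaussian measure whose correlations are at most $1/(12p^3)$ in absolute value. For $n\ge p+2$,*

$$\Pr(\mathcal G\text{ is retained})\le10\,r\sqrt{\log n/d(w)}+300\,p^8/n .$$

**Corollary 4.1.** *In Theorem 4.2, suppose also that $w$ is adjusted. Then $\mathcal G$ is retained with probability at most $1/2$ whenever*

$$1200\,p^8\le n\le\exp\big(d_0/(1600\,r^2)\big).$$

*For the prism one may take $d_0=2^k-2$. For any graph one may take $d_0=p^{-c}\operatorname{sep}(\mathcal G)$, provided $w$ is also consistent for every multinomial family.*

*Conversely, $w^*$ retains $\mathcal G$ with probability at least $1/2$ once $n\ge\max\{2p+4,\ \exp(4\operatorname{sep}(\mathcal G))\}$.*

The same comparison is easy for the exact likelihood.

**Proposition 4.1.** *For any Markov Gaussian measure and $n\ge2p+4$, ordinary BIC retains $\mathcal G$ with probability at least $1-p(p+5)/(r\log n)$.*

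Table 1 collects these results for the prism.

| Criterion | Sample size |
|---|---|
| BIC | $O(k)$ |
| Best consistent adjustment | $\exp(2^{k+O(\log k)})$ |
| Inclusion–exclusion adjustment | at least $\exp(2^{2^{k-2}-O(\log k)})$ |

*Table 1: The sample size beyond which $\mathcal G_k$ is retained with probability at least $1/2$, for a Markov Gaussian measure as in Theorem 4.2.*

### 4.2 Other Penalties

One can escape Corollary 4.1 by shrinking all the weights or enlarging the penalty. Neither change affects the distortion, which limits efficiency for every choice of threshold.

**Proposition 4.2.** *Let $w$ be consistent for the binary family, let $N$ be a constrained set of least weight, and fix $0<\varepsilon<1$. Consider any rule that rejects $\mathcal G$ when $F_w(\hat P)>\tau_n$, for constants $\tau_n$. Suppose that under $Q_{N,\varepsilon}$ it rejects with probability at least $1/2$ for all large $n$. Then under the uniform measure it falsely rejects with probability at least*

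$$\exp\big(-n\,\kappa(\varepsilon)/\Delta(w)-o(n)\big).$$

*For every $0<\tau<\kappa(\varepsilon)$, a likelihood ratio test has power tending to one against $Q_{N,\varepsilon}$ and false rejection probability at most $\exp(-n\tau+o(n))$.*

By Theorem 3.2, the two error exponents differ on the prism by a factor of at least $(2^k-2)/(3k^5)$.

### 4.3 Evaluating the Score

A sum with many terms can sometimes be computed quickly by other means. For the prisms, no consistent adjustment is likely to allow this. We write $F_w(\Sigma)$ for the value at a Gaussian measure with covariance $\Sigma$.

**Theorem 4.3.** *For each $k$, let $w_k$ be either $n_{\mathcal G_k}$ or any adjusted weights for $\mathcal G_k$ that are consistent for the Gaussian family. Suppose that a polynomial-time algorithm, given a rational positive definite $2k\times2k$ matrix $\Sigma$, returns a rational number within $1$ of $F_{w_k}(\Sigma)$. Then $\mathrm P=\mathrm{NP}$.*

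## 5 Discussion

The adjustment of Andrews et al. can be reduced substantially. For bi-directed graphs, the separator weights achieve nearly all of the possible reduction, and information inequalities outside the structural cone can save at most a further polynomial factor.

The results have several limits. They concern the score obtained from (1), and do not decide when the pointwise equation itself has non-Markov solutions. They use the unrestricted estimate $\hat P$, and so cover $\mathrm{BIC}_{\mathrm{MF}}$ for orders with connected initial segments. The reduction behind Theorem 4.3 uses ill-conditioned matrices. We also have no graph-by-graph analogue of Theorem 3.1 when directed edges are present.

Finally, a score intended only for Gaussian data can avoid the bounds by giving up the form (1). Weight one on each non-adjacent pair, and zero elsewhere, is consistent for that family. By Proposition 2.1, it is inconsistent for binary data. A linear entropy score that is consistent for all the families considered here must have the distortion given by Theorem 3.1.

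## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Andrews, B., Cooper, G. F., Richardson, T. S., and Spirtes, P. (2022). The *m*-connecting imset and factorization for ADMG models. arXiv:2207.08963.

Berkowitz, S. J. (1982). On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *J. R. Stat. Soc. B*, 70:287–309.

Fomin, F. V. and Villanger, Y. (2012). Treewidth computation and extremal combinatorics. *Combinatorica*, 32:289–308.

Hu, Z. and Evans, R. J. (2022). Towards standard imsets for maximal ancestral graphs. arXiv:2208.10436.

Hu, Z. and Evans, R. J. (2024). A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777.

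Jeong, H., Ejaz, A., Tian, J., and Bareinboim, E. (2024). Testing causal models with hidden variables in polynomial delay via conditional independencies. arXiv:2409.14593.

Karchmer, M. and Wigderson, A. (1993). On span programs. *Proc. Structure in Complexity Theory*, 102–111.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103.

Khachiyan, L. (1995). On the complexity of approximating extremal determinants in matrices. *J. Complexity*, 11:138–153.

Lagrange, N. and Isambert, H. (2024). An efficient search-and-score algorithm for ancestral graphs using multivariate information scores. arXiv:2412.17508.

Matúš, F. (2007). Infinitely many information inequalities. *Proc. IEEE ISIT*, 41–44.

Reingold, O. (2008). Undirected connectivity in log-space. *J. ACM*, 55(4).

Richardson, T. S. (2003). Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.*, 30:145–157.

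Shamir, A. (1979). How to share a secret. *Commun. ACM*, 22:612–613.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

Zhang, Z. and Yeung, R. W. (1998). On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory*, 44:1440–1452.

## A Proofs

### Proof of Lemma 2.1

The graph is retained exactly when $nF_w(\hat P)\le\gamma\log n$, where $\gamma>0$ is half the codimension of the model. Also $F_w(\hat P)\to F_w(P)$ in probability. Consistency therefore forces $F_w\le0$ at Markov measures and $F_w\ge0$ at all others. The latter are dense, so $F_w\ge0$ everywhere.

Now assume only that $F_w\ge0$. If $F_w(P)>0$, the probability of retention tends to zero. If $F_w(P)=0$, then $P$ is an interior minimum of a smooth function. The estimation error is $O_P(n^{-1/2})$, so $nF_w(\hat P)=O_P(1)$ and the probability of retention tends to one. Both directions follow. ∎

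### Proof of Proposition 2.1

The margin of $Q_{S,\varepsilon}$ on $T$ is uniform unless $S\subseteq T$. Its entropy is $|T|\log2-[S\subseteq T]\kappa(\varepsilon)$. Since $F_w$ vanishes at the uniform measure, (3) gives part 1.

If $S$ is connected, it lies in one component of each $T\supseteq S$, so $Q_{S,\varepsilon}$ is Markov. If $S$ is disconnected and $C$ is one of its components, then $X_C$ and $X_{S\setminus C}$ have mutual information $\kappa(\varepsilon)>0$, so it is not Markov. Lemma 2.1 now gives part 2.

In the disconnected case, every Markov $P$ makes $X_C$ and $X_{S\setminus C}$ independent. Marginalizing to $S$ shows that, for any $Q$,

$$D(Q\|P)\ge I_Q(X_C;X_{S\setminus C}). \tag{4}$$

For $Q=Q_{S,\varepsilon}$ the right side is $\kappa(\varepsilon)$, and the uniform measure attains the bound. ∎

### Proof of Lemma 3.1

*Cases 1 and 2.* Proposition 2.1 shows that $w$ vanishes on connected sets. Apply a uniformly random linear functional to the configuration, and let $X_v$ be its values on the $c_v$ vectors of $v$. Then

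$$H(X_T)=\Big(\sum_{v\in T}c_v-\nu(T)\Big)\log|\mathbb F|.$$

Singletons have weight zero, so $F_w=\Lambda(\nu)\log|\mathbb F|$. This distribution is a limit of positive multinomial measures, which are binary in case 2. Continuity of entropy gives $\Lambda(\nu)\ge0$.

*Case 3.* Let $\Gamma$ be the Gram matrix of the configuration. As $\varepsilon\downarrow0$,

$$F_w(\Gamma+\varepsilon I)=\tfrac12\Lambda(\nu)\log(1/\varepsilon)+O(1),$$

so $\Lambda(\nu)\ge0$.

For connected $M$, take $\Gamma$ to be the direct sum of the Laplacian of $\mathcal G_M$ and the identity on $V\setminus M$. Then $\nu(T)=[M\subseteq T]$, and $\Gamma+\varepsilon I$ is Markov for every $\varepsilon>0$. Hence $w(M)=0$.

Finally, let $1\le s<|S|$. Give the vertices of $S$ vectors in general position in $\mathbb R^s$, and give each other vertex a new independent vector. The nullity is $(|T\cap S|-s)_+$. These functions satisfy

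$$\sum_{s=1}^{|S|-1}(|T\cap S|-s)_+=\binom{|T\cap S|}2, \tag{5}$$

and the last summand is $[S\subseteq T]$. Applying $\Lambda$ gives $0\le w(S)\le\sum_{ab\subseteq S}w(ab)\le d(w)$. ∎

### Proof of Lemma 3.2

Take a vector space with one basis vector $\xi_x$ for each decision node. Put $\xi_{\mathrm{reject}}=0$ and $\xi_{\mathrm{accept}}=\xi_{\mathrm{start}}$, and define

$$y_x^0=\xi_x-\xi_{x^0},\qquad y_x^1=\xi_x-\xi_{x^1}.$$

Call the $m$ vectors $y_x^{[v(x)\in T]}$ *active* for $T$.

A linear functional $\lambda$ annihilates the active vectors exactly when $\lambda(\xi_x)=0$ for all nodes leading to *reject* and $\lambda(\xi_x)=\lambda(\xi_{\mathrm{start}})$ for all nodes leading to *accept*. These functionals form a space of dimension one if the start node leads to *accept*, and of dimension zero otherwise. Thus the active vectors have nullity $g(T)$. Taking $T=\varnothing$ and $T=V$ shows that $(y_x^0)_x$ and $(y_x^1)_x$ are both bases.

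Choose distinct non-zero field elements $\alpha_v$, $v\in V$. For each $s=1,\dots,p-1$, form a configuration as follows. For each node $x$:

- introduce new basis vectors $\zeta_{x,1},\dots,\zeta_{x,s-1}$;
- give $y_x^1$ to the vertex $v(x)$;
- give the *share* $y_x^0+\sum_{j=1}^{s-1}\alpha_v^{\,j}\,\zeta_{x,j}$ to each vertex $v\ne v(x)$.

A set $T$ holds $t_x=|T\setminus\{v(x)\}|$ shares from node $x$. If $t_x<s$, their $\zeta$-parts are independent by the Vandermonde determinant, so they occur in no linear relation. If $t_x\ge s$, they have the same span as the $s$ vectors $y_x^0,\zeta_{x,1},\dots,\zeta_{x,s-1}$. The nullity of the configuration is therefore

$$\nu_s(T)=\operatorname{null}L_s(T)+\sum_x(t_x-s)_+,$$

where $L_s(T)$ lists the vectors $y_x^1$ with $v(x)\in T$ and the vectors $y_x^0$ with $t_x\ge s$. There are three cases.

- If $|T|<s$, the list is part of the basis $(y_x^1)_x$, and its nullity is zero.
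- If $|T|=s$, then $t_x\ge s$ exactly when $v(x)\notin T$. The list consists of the active vectors, and its nullity is $g(T)$.
- If $|T|>s$, the list contains the basis $(y_x^0)_x$, and its nullity is $\sum_x[v(x)\in T]$.

Take the direct sum of the $p-1$ configurations. Since $g(V)=0$, its nullity at any non-empty $T$ is

$$g(T)+\sum_x\left((|T|-1)\,[v(x)\in T]+\binom{t_x}2\right)=g(T)+m\binom{|T|}2 .$$

At $T=\varnothing$, the nullity and the claimed function are both zero. ∎

### Proof of Theorem 3.1

*Part 1.* For a connected set $C$,

$$[C\text{ is a component of }T]=\sum_{U\subseteq\partial C}(-1)^{|U|}\,[CU\subseteq T].$$

Every $CU$ is connected, so $\Lambda$ of this function is zero. For a full pair $C,C'$,

$$[C\text{ and }C'\text{ are components of }T]=\sum_{U\subseteq\partial C}(-1)^{|U|}\,[CC'U\subseteq T].$$

Here $CC'U$ is connected whenever $U\ne\varnothing$, so $\Lambda$ of this function is $w(CC')$.

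Fix $a\ne b$. If both lie in $T$, then exactly one of the following holds: they share a component, their components form a full pair, or $g_{ab}(T)=1$. Consequently

$$\Lambda(g_{ab})=w(ab)-\sum_{\substack{(C,C')\text{ full}\\ a\in C,\ b\in C'}}w(CC'). \tag{6}$$

Clearly $g_{ab}(\varnothing)=0$. Also $g_{ab}(V)=0$, since every component of $V$ has empty boundary.

We have $g_{ab}(T)=1$ exactly when $a,b\in T$ and some $v\notin T$ is connected in $\mathcal G_{Tv}$ to exactly one of $a,b$. Reachability in undirected graphs is decidable in deterministic logarithmic space (Reingold, 2008), and hence so is this condition. Fix $\mathcal G,a,b$, and give the machine $T$ as a string of $p$ bits. Its configurations, together with a step counter, form a branching program for $g_{ab}$. This program has at most $m=p^{O(1)}$ nodes, uniformly in $\mathcal G,a,b$.

By (3), $\Lambda\big(\binom{|T|}2\big)=d(w)$. Lemmas 3.1 and 3.2 therefore give $\Lambda(g_{ab})\ge-m\,d(w)$. Since $w\ge0$, we have $w(ab)\le d(w)$, so the sum in (6) is at most $(m+1)d(w)$.

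Now sum over $a,b$. Each minimal separator is the boundary of a full pair, and the union of a full pair is constrained. Thus

$$\operatorname{sep}(\mathcal G)\min_{N\in\mathcal N(\mathcal G)}w(N)\le p^2(m+1)\,d(w)\le p^c\,d(w)$$

for an absolute constant $c$. The distortion bound follows from $d(w)\le p^2\max_Nw(N)$.

*Part 2.* By (3),

$$F_{w^*}(P)=\sum_{S}\Big(\sum_{C\text{ a component of }V\setminus S}H(X_C)-H(X_{V\setminus S})\Big),$$

where $S$ ranges over the minimal separators. By the chain rule, each summand is a sum of elementary conditional mutual informations whose statements hold in $\mathcal G$. So $w^*$ is structural. Moreover, $F_{w^*}$ vanishes exactly when the components of $V\setminus S$ are mutually independent for every $S$. By definition, $w^*$ vanishes on connected sets and is at most $\operatorname{sep}(\mathcal G)$.

Let $N$ be disconnected, with $a,b$ in different components. Then $V\setminus N$ contains an inclusion-minimal set $S$ separating $a$ from $b$, so $w^*(N)\ge1$.

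If $F_{w^*}(P)=0$, the intersections of $N$ with the components of $V\setminus S$ are mutually independent. Each is a proper subset of $N$ and a union of components of $N$. By induction on $|N|$, the components of $N$ are mutually independent. Hence $P$ is Markov, and Lemma 2.1 gives consistency. ∎

### Proof of Corollary 3.1

Choose the graph uniformly at random, and let $j=\lfloor\frac12\log_2p\rfloor$. For a $j$-set $C$, put $C'=V\setminus(C\cup\partial C)$. Its size is binomial with parameters $p-j$ and $2^{-j}$, so $|C'|\ge\sqrt p/2$ except with probability $e^{-\Omega(\sqrt p)}$.

The edges avoiding $C$ are independent of the set $C'$. With a failure probability of the same order, $C'$ is therefore connected and contains a neighbor of every vertex of $\partial C$. By a union bound, these properties hold for all $j$-sets with probability $1-o(1)$.

Each connected $j$-set $C$ then forms a full pair with $C'$, and each separator arises from at most two such sets. With probability $1-o(1)$ some vertex has at least $p/3$ neighbors, which gives at least $\binom{\lceil p/3\rceil}{j-1}=p^{\Omega(\log p)}$ connected $j$-sets. Apply Theorem 3.1. ∎

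### Proof of Theorem 3.2

Let $\bar T$ be the set of indices $j$ for which $T$ meets $a_jb_j$. For a function $g$ on sets of indices, put $\bar\Lambda(g)=\Lambda(g(\bar T))$. For non-empty $J$, put $\bar w(J)=\Lambda([J\subseteq\bar T])$. Expand

$$[J\subseteq\bar T]=\prod_{j\in J}\big([a_j\in T]+[b_j\in T]-[a_jb_j\subseteq T]\big).$$

Sets containing a pair $a_jb_j$ have weight zero. So $\bar w(J)$ is the total weight of the sets that choose one of $a_j,b_j$ for each $j\in J$. In particular,

$$\bar w\ge0,\qquad \bar w(\{1,\dots,k\})=W,\qquad\sum_{|J|=2}\bar w(J)=d(w).$$

Given vectors $z_1,\dots,z_k$ with nullity function $\nu$, assign $z_j$ to both $a_j$ and $b_j$. The resulting nullity is $\nu(\bar T)+\sum_j[a_jb_j\subseteq T]$. Lemma 3.1 gives $\bar\Lambda(\nu)\ge0$, over $\mathbb R$ in part 1 and over $\mathbb F_2$ in part 2.

Part 1 follows by applying $\bar\Lambda$ to (5) with $S=\{1,\dots,k\}$.

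For part 2, partition $J$ into non-empty sets $J_1,J_2,J_3$. Take vectors subject only to the relations $\sum_{J_1}z_j=\sum_{J_2}z_j=\sum_{J_3}z_j$. Their nullity on a set $K$ is

$$[J_1J_2\subseteq K]+[J_1J_3\subseteq K]+[J_2J_3\subseteq K]-[J\subseteq K].$$

Hence

$$\bar w(J)\le\bar w(J_1J_2)+\bar w(J_1J_3)+\bar w(J_2J_3). \tag{7}$$

We claim that $\bar w(J)\le3(s-2)^3d(w)$ whenever $s=|J|\ge3$. For $s=3$ this is immediate from (7). For $s\ge4$, choose parts whose sizes differ by at most one. A union of two parts then has size $s'$ with $0\le s'-2\le\frac23(s-2)$. By induction, each term on the right of (7) is at most

$$\max\{1,\,3(s'-2)^3\}\,d(w)\le\tfrac89(s-2)^3d(w).$$

This proves the claim. Thus $W\le3k^3d(w)$, the case $k=2$ being trivial. The distortion bound follows from $W\ge(2^k-2)\min_Nw(N)$ and $d(w)\le k^2\max_Nw(N)$. ∎

### Proof of Proposition 3.1

We first recall Algorithms 2 and 3 of Andrews et al. for a bi-directed graph with last vertex $b$. They repeatedly pick a maximal set $N_j$ among the uncovered constrained sets containing $b$. With $M_j$ the component of $b$ in $N_j$, they mark as covered every $S$ with $b\in S\subseteq N_j$ and $S\not\subseteq M_j$.

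For $S\ni b$, the weight $i_{\mathcal G}^\le(S)$ counts the pairs of index sets $\varnothing\ne K\subseteq J$ such that

$$|J\setminus K|\text{ is even},\qquad S\subseteq\bigcap_{j\in J}N_j,\qquad S\not\subseteq\bigcap_{j\in K}M_j .$$

Every maximal constrained set containing $b$ is picked, because no other set can cover it.

*Part 1.* The maximal constrained sets containing $p$ are $N_{st}=V\setminus\{s,t\}$ with $1\le s$ and $s+2\le t\le p-1$. The corresponding components are $M_{st}=V\setminus\{s,\dots,t\}$. A constrained set containing $p$ is covered by the $N_{st}$ for which $s$ and $t$ are its smallest and largest missing vertices. Hence no other set is ever picked.

Fix $2\le v\le p-2$. Exactly $m=\binom{p-3}2+1$ of the sets $N_{st}$ contain $v$. Of these, $q=(v-1)(p-1-v)\ge3$ have $v\notin M_{st}$.

Among these $m$ indices there are $3^m-2^q3^{m-q}$ pairs $K\subseteq J$ for which $K$ meets the $q$ distinguished indices. The sum of $(-1)^{|J\setminus K|}$ is $1$ over all pairs $K\subseteq J$, and $0$ over those for which $K$ avoids the distinguished indices. Therefore

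$$i_{\mathcal G}^\le(\{v,p\})=\tfrac12\big(3^m-2^q3^{m-q}+1\big)\ge\tfrac{19}{54}\,3^m\ge3^{m-1}.$$

Sum over the $p-3$ choices of $v$.

*Part 2.* The $2^{k-2}$ transversals containing $a_1$ and $b_k$ are all picked, and their sets $M_j$ omit $a_1$. Every non-empty choice of $J=K$ among them contributes one to $i_{\mathcal G}^\le(a_1b_k)$. ∎

### Proof of Theorem 4.1

Write $u=\sum_tk_tu_t$, where $t=\langle a,b\mid C\rangle$ ranges over statements of $\mathcal G$ and $\sum_tk_t=d=d(w)$. Then

$$2nF_w(\hat P)=\sum_tk_tY_t,\qquad Y_t=-n\log(1-\hat\rho_t^{\,2}),$$

where $\hat\rho_t$ is the sample partial correlation. Its population value is zero, so it has density

$$\frac{\Gamma((q+1)/2)}{\sqrt\pi\,\Gamma(q/2)}\,(1-\rho^2)^{(q-2)/2},\qquad q=n-2-|C|\ge n-p$$

(Anderson, 2003, Chapter 4). For $q\ge2$ this density is at most $\sqrt{n/(2\pi)}$, because $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$. Since $Y_t\ge n\hat\rho_t^{\,2}$, we get $\Pr(Y_t\le y)\le\sqrt{2y/\pi}$.

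Put $\delta=r\log n/d$ and $Z=d^{-1}\sum_tk_t\,(1-Y_t/(3\delta))_+$. By (2), retention implies $Z\ge2/3$. On the other hand,

$$\mathbb EZ\le\frac1{3\delta}\int_0^{3\delta}\sqrt{2y/\pi}\,dy=\frac23\sqrt{6\delta/\pi}.$$

Markov's inequality bounds the probability of retention by $\sqrt{6\delta/\pi}\le\sqrt{2\delta}$.

For $n\ge2p+4$, we have $\mathbb EY_t\le n\,\mathbb E[\hat\rho_t^{\,2}/(1-\hat\rho_t^{\,2})]=n/(q-2)\le2$. Markov's inequality applied to $\sum_tk_tY_t$ gives the second claim. ∎

### Proof of Theorem 4.2

We show that retention confines one sample correlation to a short interval, and then bound the conditional density of that correlation.

Write $d=d(w)$. By Lemma 3.1, $0\le w\le d$, and $d>0$ because zero weights are inconsistent. Some non-adjacent pair $ab$ has $w(ab)\ge d/r$. Singletons have weight zero, so $F_w$ depends only on the correlation matrix $R=I+E$.

Let $\mathcal B$ be the set of correlation matrices for which all entries of $E$ are at most $1/(3p^3)$ in absolute value. On $\mathcal B$, the entrywise absolute value $|E|$ has operator norm at most $\beta=1/(3p^2)\le1/(6r)$.

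*The interval.* Expanding the log-determinants on $\mathcal B$ and using (3),

$$2F_w(R)=\sum_{m\ge2}\frac{(-1)^m}m\sum_{v_1,\dots,v_m}w(\{v_1,\dots,v_m\})\,E_{v_1v_2}\cdots E_{v_mv_1}.$$

Let $t=E_{ab}=E_{ba}$ and $J=\partial E/\partial t$, and differentiate twice in $t$. The term $m=2$ contributes $2w(ab)$.

For $m\ge3$, the contribution is bounded in absolute value by $d/m$ times a sum of $m(m-1)$ traces of the form $\operatorname{tr}(J|E|^jJ|E|^{m-2-j})$. Each trace is at most $2\beta^{m-2}$. These terms therefore contribute at most

$$2d\sum_{m\ge3}(m-1)\beta^{m-2}=2d\big((1-\beta)^{-2}-1\big)\le6d\beta\le d/r .$$

Thus $\partial_t^2(2F_w)\ge d/r$ on $\mathcal B$.

Fix the other correlations. Suppose that two values of $t$ at distance $L$ both give matrices in $\mathcal B$ satisfying (2). At their midpoint,

$$0\le2F_w\le\frac{r\log n}n-\frac{dL^2}{8r}.$$

So within $\mathcal B$, retention confines $t$ to an interval of length at most $r\sqrt{8\log n/(nd)}$.

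*The density.* Condition on all entries of the sample covariance matrix except the $ab$ entry. By the Wishart formula, the conditional density of $t$ is

$$h(t)\propto\det(R)^{(n-p-2)/2}\,e^{-\gamma t}$$

for some constant $\gamma$.

Let $t_0$ give a matrix in $\mathcal B$. For $|t-t_0|\le1/(2\sqrt n)$, the least eigenvalue of $R$ is at least $1/2$. Hence

$$(\log h)''=-\tfrac12(n-p-2)\operatorname{tr}\big((R^{-1}J)^2\big)\ge-4n .$$

Move from $t_0$ in a direction in which the derivative of $\log h$ at $t_0$ is non-negative. Over a distance $1/(2\sqrt n)$, we have $h\ge e^{-1/2}h(t_0)$. Since $h$ integrates to one, $h(t_0)\le2\sqrt{en}$.

The probability that $R\in\mathcal B$ and $\mathcal G$ is retained is therefore at most $2\sqrt{8e}\;r\sqrt{\log n/d}$, and $2\sqrt{8e}<10$.

*Leaving $\mathcal B$.* Rescale to unit population variances, and put $\eta=1/(12p^3)$. Each entry of the unbiased sample covariance has variance at most $2/(n-1)$. By Chebyshev's inequality, all entries lie within $\eta$ of their means, except with probability at most

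$$\frac{p(p+1)}{(n-1)\eta^2}\le\frac{300p^8}n .$$

In that event every sample correlation is at most $2\eta/(1-\eta)\le4\eta$ in absolute value, so $R\in\mathcal B$. ∎

### Proof of Corollary 4.1

Theorems 3.1 and 3.2 give $d(w)\ge d_0$. In the stated range, each term in Theorem 4.2 is then at most $1/4$. The converse follows from Theorem 4.1, because $d(w^*)\le r\operatorname{sep}(\mathcal G)$. ∎

### Proof of Proposition 4.1

The true measure $P$ belongs to the model, so the likelihood ratio statistic against the complete graph is at most $Y=2(\ell(\hat P)-\ell(P))\ge0$. The law of $Y$ does not depend on the Gaussian parameters, so we compute it for the standard Gaussian.

There $\mathbb EY=-n\,\mathbb E\log\det\hat\Sigma$, and $\det(n\hat\Sigma)$ is distributed as a product of independent variables $\chi^2_{n-1},\dots,\chi^2_{n-p}$. Using $\log x\le x-1$,

$$\mathbb EY\le n\sum_{j=1}^p\Big(\mathbb E\frac n{\chi^2_{n-j}}-1\Big)=n\sum_{j=1}^p\frac{j+2}{n-j-2}\le p(p+5).$$

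Failure to retain $\mathcal G$ implies $Y>r\log n$. Apply Markov's inequality. ∎

### Proof of Proposition 4.2

Under $Q_{N,\varepsilon}$, the statistic $F_w(\hat P)$ converges to $w(N)\kappa(\varepsilon)$. The power assumption therefore gives $\limsup\tau_n\le w(N)\kappa(\varepsilon)$.

Let $N'$ have greatest weight, and choose $\varepsilon'<1$ with $\kappa(\varepsilon')>\kappa(\varepsilon)/\Delta(w)$. By Proposition 2.1 and continuity, the rejection region eventually contains a fixed neighborhood of $Q_{N',\varepsilon'}$. By Sanov's theorem (Cover and Thomas, 2006, Chapter 11), the empirical measure of a uniform sample lies in this neighborhood with probability at least $\exp(-n\kappa(\varepsilon')-o(n))$. Now let $\kappa(\varepsilon')$ decrease to $\kappa(\varepsilon)/\Delta(w)$.

The likelihood ratio test rejects when $\inf_{P\text{ Markov}}D(\hat P\|P)>\tau$. By (4), its power against $Q_{N,\varepsilon}$ tends to one. Under a Markov measure $P_0$, rejection implies $D(\hat P\|P_0)>\tau$. By Sanov's theorem this has probability at most $\exp(-n\tau+o(n))$. ∎

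### Proof of Theorem 4.3

First, the weights are at most $2^{k^{O(1)}}$. This is clear for $n_{\mathcal G_k}$. Otherwise, run the algorithm on the correlation matrix whose only non-zero correlation is $1/2$, at a pair $ab$. The value is $\frac12w_k(ab)\log(4/3)$, and the output has polynomially many bits. This bounds the degree, and Lemma 3.1 then bounds all the weights. Hence $\sum_T|u(T)|\le2^{k^{O(1)}}$.

We reduce from Partition (Karp, 1972): given positive integers $c_1,\dots,c_k$, decide whether some choice of signs gives $\sum_j\pm c_j=0$. The idea of encoding such sums as vanishing minors appears in Khachiyan (1995).

Let $z_1,\dots,z_{k-1}$ be the standard basis of $\mathbb R^{k-1}$, and let $z_k=-\sum_{j<k}z_j$. Assign $(z_j,c_j)$ to $a_j$ and $(z_j,-c_j)$ to $b_j$. Let $\Gamma$ be the Gram matrix and $\nu$ the nullity function.

The coefficient $u(T)$ vanishes unless $T$ is contained in a transversal. Proper subsets of transversals have nullity zero. A transversal has nullity one if its signs solve the instance, and zero otherwise. A solving transversal meets both cliques, so it has $u(T)=w_k(T)\ge1$. Therefore $\Lambda(\nu)=0$ if there is no solution, and $\Lambda(\nu)\ge1$ if there is one.

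Write $\det(\Gamma_T+\varepsilon I)=\varepsilon^{\nu(T)}q_T(\varepsilon)$. The polynomial $q_T$ has non-negative integer coefficients, and $q_T(0)\ge1$. So for $0<\varepsilon\le1$,

$$0\le\log q_T(\varepsilon)-\log q_T(0)\le\varepsilon\,q_T(1).$$

The integer $q_T(1)=\det(\Gamma_T+I)$ has polynomially many bits. We can therefore choose $L\ge20$, polynomial in the length of the instance, so that $\varepsilon=2^{-L}$ gives

$$\Big|F_{w_k}(\Gamma+\varepsilon^2I)-F_{w_k}(\Gamma+\varepsilon I)-\tfrac12\Lambda(\nu)\,L\log2\Big|\le1 .$$

Two calls to the algorithm now determine $\frac12\Lambda(\nu)L\log2$ to within $3$. This quantity is zero if there is no solution and exceeds $6$ if there is one. Hence Partition is decidable in polynomial time. ∎
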